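\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Eerr}{\mathcal{E}_{err}}

\title{A Short Proof of Generalization for Multiclass Classification\\
with Overparameterized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subramanian, Arya and Sahai proved that minimum-norm interpolation of one-hot
labels can generalize in a Gaussian bi-level model in which the number of
classes grows with the number of training points. We give a short proof of
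their theorem. One identity, valid for every label vector, shows that the
interpolator of a class is close to a rescaled sum of the favored features of
the points in that class. What remains is to estimate sums of independent
scalars and the gap between the two largest of $k$ Gaussians. At no extra cost,
the argument covers the larger, sharp region of generalization later
established by Wu and Sahai, and it gives a polynomial rate for the
misclassification probability.
\end{abstract}

\section{Introduction}

Classifiers with far more parameters than training points can fit their labels
exactly and still predict well. Linear models with Gaussian features are a
standard place to ask why. In regression, the answer involves a few heavily
weighted directions that carry the signal and many lightly weighted directions
that absorb whatever is left over \citep{bartlett}. Binary classification asks
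for less, since a predictor that has been shrunk almost to zero can still have
the right sign \citep{muthukumar}.

\citet{subramanian} showed that the same phenomenon occurs when the number of
classes grows polynomially with the sample size, and \citet{wu23} found the
exact range of scalings in which it does. Both proofs are long, for a common
reason. They study the learned coefficients as bilinear forms in a feature
column, an inverse Gram matrix and a label vector. These three objects are
dependent, because each label is determined by $k$ features at once. This paper
shows that the dependence on the Gram matrix need not be analyzed at all.

\section{Our contributions}

We prove the main theorem of \citet{subramanian} in full, with three of its
hypotheses removed and with a rate of convergence (Theorem~\ref{thm:main}). The
enlarged region is due to \citet{wu23}. Our contribution is the proof, which
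consists of three short lemmas.

The main step, Lemma~\ref{lem:interp}, approximates the entire linear map from
labels to coefficients in operator norm. Such an approximation applies to every
label vector, however it depends on the features. Its error is proportional to
the norm of the label vector, so it also accounts automatically for the
sparsity of one-hot labels. We therefore need no Hanson--Wright inequality, no
leave-out matrices, no separate estimates of survival, contamination and
survival variation, and no case distinction according to whether regression
succeeds. Besides elementary properties of the normal distribution, we use only
two textbook results: Bernstein's inequality and the bound on the extreme
singular values of a standard Gaussian matrix.

\section{Related Work}

The view of the lightly weighted features as an implicit ridge penalty comes
from the study of overparameterized regression, in particular from
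\citet{bartlett} and \citet{tsigler}. The parameter $\kappa$ below is that
penalty.

\subsection{Binary classification}

\citet{muthukumar} introduced the bi-level model and used survival and
contamination to separate classification from regression. The closest
predecessor of our method is \citet{mcrae}, who simplified the analysis of
regression and binary classification. They argue deterministically from two
approximations: the sample covariance of the leading features and the Gram
matrix of the remaining features are each close to a multiple of the identity.
We take this starting point from them, as well as the idea of comparing a
classifier with a rescaled target. Lemma~\ref{lem:interp} is a form of their
approach that does not split the labels into signal and noise.

\subsection{Multiclass classification}

\citet{wang} analyze generalization in the bi-level model for a fixed number of
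classes, and relate interpolation to support vector machines.
\citet{subramanian} let the number of classes grow. They bound each learned
coefficient separately, using Hanson--Wright conditionally on the support of a
difference of label vectors. Our last step, which compares the errors in the
scores with the margin between the two largest class features of the test
point, is their idea. \citet{wu23} reach the sharp region and prove a converse
by developing a new Hanson--Wright inequality for sparse bilinear forms; their
analysis is extended to weak supervision in \citet{wu24}. We know of no proof
of the theorem other than those of \citet{subramanian} and \citet{wu23}, and we
use no result from either.

Our margin estimate is a routine shift of the Gaussian density. We claim no
novelty for it; see \citet{spielman} and \citet{cck} for anti-concentration
bounds of the same kind.

\section{Problem setup}\label{sec:setup}

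The model is that of \citet{subramanian}. The training points
$x_1,\dots,x_n$ and the test point $x$ are independent $\mathcal N(0,I_d)$
vectors, and $X\in\R^{n\times d}$ has rows $x_i^\top$. We write $x[j]$ for the
$j$th coordinate, and $\|\cdot\|$ for the Euclidean norm of a vector or the
operator norm of a matrix.

\begin{assumption}[1-sparse noiseless model]\label{ass:labels}
The label of $x_i$ is $\ell_i=\argmax_{m\in[k]}x_i[m]$, and the test point is
labeled by the same rule.
\end{assumption}

\begin{definition}[Bi-level ensemble]\label{def:bilevel}
Fix $p>1$, $0\le t<r<1$, $0<q<p-r$ and a positive integer $c_k$. Put
\[
d=\lfloor n^p\rfloor,\qquad s=\lfloor n^r\rfloor,\qquad a=n^{-q},\qquad
k=c_k\lfloor n^t\rfloor .
\]
The matrix $\Lambda\in\R^{d\times d}$ of squared feature weights is diagonal.
Its first $s$ entries, those of the \emph{favored} features, equal
$\lambda_F=ad/s$. The others equal $\lambda_U=(1-a)d/(d-s)$.
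\end{definition}

Let $y_m\in\{0,1\}^n$ be the indicator vector of $\{i:\ell_i=m\}$. For each
class $m$, the learner finds the vector $\hat f_m$ of least Euclidean norm with
$X\Lambda^{1/2}\hat f_m=y_m-\frac1k\mathbf 1$. It predicts the class with the
largest score $\hat f_m^\top\Lambda^{1/2}x$. Let $\Eerr$ be the event that this
prediction is wrong. Its probability is taken over both the training data and
the test point.

By the formula for a minimum-norm solution, the score of class $m$ is
$\theta(y_m-\frac1k\mathbf 1)^\top x$, where
\begin{equation}\label{eq:theta}
\theta(y)=\Lambda X^\top(X\Lambda X^\top)^{-1}y .
\end{equation}
Since $\theta$ is linear, subtracting $\frac1k\mathbf 1$ changes all scores by
the same amount. The prediction is therefore $\argmax_m\theta(y_m)^\top x$.

Finally, split $X=[\,F\;\;U\,]$ into its $s$ favored and $D=d-s$ unfavored
columns, and set
\begin{equation}\label{eq:kappa}
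\kappa=\frac{\lambda_UD}{\lambda_F}=\frac{(1-a)s}{a}\le n^{q+r}.
\end{equation}

\section{Main result}

\begin{theorem}[Generalization in the bi-level model]\label{thm:main}
In the setting of Assumption~\ref{ass:labels} and
Definition~\ref{def:bilevel}, suppose that
\[
\Delta:=\min\bigl(1-r,\;p+1-2\max(1,q+r)\bigr)-t>0 .
\]
Then $\PR(\Eerr)=O(n^{-\Delta/2}\ln^4n)$. In particular, $\PR(\Eerr)\to0$
whenever
\begin{equation}\label{eq:original}
q+r>1\quad\text{and}\quad
t<\min\bigl(r,\;1-r,\;p+1-2(q+r),\;p-2,\;2q+r-2\bigr).
\end{equation}
\end{theorem}

The last assertion is the theorem of \citet{subramanian}. It follows from the
first because \eqref{eq:original} implies $\Delta>0$. The hypotheses $q+r>1$,
$t<p-2$ and $t<2q+r-2$ are not used in the proof. By
\citet[Theorem~3.2]{wu23}, the classifier fails to generalize when $\Delta<0$;
we do not reprove that converse.

\subsection{Proof sketch}

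Both $F^\top F/n$ and $UU^\top/D$ are close to the identity, because
$s\ll n\ll D$. If they were equal to it, the favored part of $\theta(y)$ would
be exactly $F^\top y/(n+\kappa)$. For $y=y_m$, the vector $F^\top y_m$ is the
sum of the favored parts of the points in class $m$. By symmetry its mean is a
multiple of
\[
v_m=e_m-\tfrac1k(e_1+\dots+e_k),
\]
and the multiple is at least of order $n/k$. Up to logarithms, the errors in
these two approximations, relative to $n/k$, total at most
\begin{equation}\label{eq:eps}
\varepsilon=\sqrt{\frac kn}\,\Bigl(\underbrace{\sqrt s}_{\text{favored}}
+\underbrace{(n+\kappa)/\sqrt D}_{\text{unfavored}}\Bigr).
\end{equation}
The two terms are responsible for the two entries of the minimum in $\Delta$.
The ideal scores $v_m^\top x$ always select the correct class, and they rarely
do so by a margin as small as $\varepsilon$. The complete proof is in
Appendices~\ref{app:proof}--\ref{app:lemmas}.

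\section{Conclusion}

Throughout the region $\Delta>0$, minimum-norm interpolation behaves like the
rule that correlates the test point with each class sum on the favored
features. The signal in a class sum scales as $n/k$, while every error scales
as $\|y_m\|\approx\sqrt{n/k}$. This is the loss of a factor $\sqrt k$ in the
survival-to-contamination ratio that \citet{subramanian} identified.

The argument also explains the conditions $t<p-2$ and $t<2q+r-2$ in
\eqref{eq:original}. They arise from applying Cauchy--Schwarz to each
coefficient and summing the squares, which in effect measures $F$ and $U$ in
Frobenius norm. Their operator norms are smaller by factors of order $\sqrt s$
and $\sqrt n$. Treating the coefficients as one vector thus both shortens the
proof and removes the loss.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2020)]{bartlett}
P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler.
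Benign overfitting in linear regression.
\emph{Proceedings of the National Academy of Sciences}, 117(48):30063--30070,
2020.

\bibitem[Chernozhukov et~al.(2015)]{cck}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato.
Comparison and anti-concentration bounds for maxima of Gaussian random vectors.
\emph{Probability Theory and Related Fields}, 162:47--70, 2015.

\bibitem[McRae et~al.(2022)]{mcrae}
A.~D. McRae, S.~Karnik, M.~A. Davenport, and V.~Muthukumar.
Harmless interpolation in regression and classification with structured
features. In \emph{AISTATS}, 2022. arXiv:2111.05198.

\bibitem[Muthukumar et~al.(2021)]{muthukumar}
V.~Muthukumar, A.~Narang, V.~Subramanian, M.~Belkin, D.~Hsu, and A.~Sahai.
Classification vs regression in overparameterized regimes: Does the loss
function matter? \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Spielman et~al.(2012)]{spielman}
D.~A. Spielman, H.~Wang, and J.~Wright.
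Exact recovery of sparsely-used dictionaries.
In \emph{COLT}, 2012. arXiv:1206.5882.

\bibitem[Subramanian et~al.(2022)]{subramanian}
V.~Subramanian, R.~Arya, and A.~Sahai.
Generalization for multiclass classification with overparameterized linear
models. In \emph{NeurIPS}, 2022. arXiv:2206.01399.

\bibitem[Tsigler and Bartlett(2023)]{tsigler}
A.~Tsigler and P.~L. Bartlett.
Benign overfitting in ridge regression.
\emph{Journal of Machine Learning Research}, 24(123):1--76, 2023.

\bibitem[Vershynin(2012)]{vershynin12}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}. Cambridge University
Press, 2012. arXiv:1011.3027.

\bibitem[Vershynin(2018)]{vershynin18}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wang et~al.(2021)]{wang}
K.~Wang, V.~Muthukumar, and C.~Thrampoulidis.
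Benign overfitting in multiclass classification: All roads lead to
interpolation. In \emph{NeurIPS}, 2021. arXiv:2106.10865.

\bibitem[Wu and Sahai(2023)]{wu23}
D.~X. Wu and A.~Sahai.
Precise asymptotic generalization for multiclass classification with
overparameterized linear models. In \emph{NeurIPS}, 2023. arXiv:2306.13255.

\bibitem[Wu and Sahai(2024)]{wu24}
D.~X. Wu and A.~Sahai.
Provable weak-to-strong generalization via benign overfitting.
arXiv:2410.04638, 2024.

\end{thebibliography}

\newpage
\appendix

Appendix~\ref{app:notation} fixes conventions. Appendix~\ref{app:proof} states
three lemmas and deduces the theorem from them. Appendix~\ref{app:facts} records
the textbook results we use, and Appendix~\ref{app:lemmas} proves the lemmas.

\section{Notation}\label{app:notation}

We take $n$ sufficiently large in terms of $p,q,r,t,c_k$, and implied constants
depend only on these. In particular $k\le s\le n\le D$ and $D\ge n^p/2$. We
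assume $k\ge2$, as no error is possible with one class. An event has
\emph{overwhelming probability} if its complement has probability $O(n^{-c})$
for every fixed $c$. Vectors in $\R^s$ are regarded as vectors in $\R^d$ by
appending zeros.

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$F\in\R^{n\times s}$, $U\in\R^{n\times D}$ & favored and unfavored columns of
the unweighted matrix $X$\\
$y_m$ & indicator vector of class $m$ (not centered)\\
$\theta(y)$, $\kappa$, $\varepsilon$ & defined in \eqref{eq:theta},
\eqref{eq:kappa}, \eqref{eq:eps}\\
$v_m$ & $e_m-\frac1k(e_1+\dots+e_k)$, with $e_j$ the standard basis vectors\\
$L$ & $\ln n$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{lemma}[The interpolator is nearly a correlation]\label{lem:interp}
With overwhelming probability, simultaneously for all $y\in\R^n$,
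\[
\bigl\|(n+\kappa)\theta(y)-F^\top y\bigr\|
\le48\Bigl(\sqrt s+\frac{n+\kappa}{\sqrt D}\Bigr)\|y\| .
\]
\end{lemma}

\begin{lemma}[Class sums]\label{lem:sums}
There is a deterministic $\mu\ge1/(2k)$ such that, with overwhelming
probability, for all $m\in[k]$,
\[
\|y_m\|^2\le 2n/k\qquad\text{and}\qquad
\|F^\top y_m-n\mu v_m\|\le L^2\sqrt{sn/k}.
\]
\end{lemma}

\begin{lemma}[Feature margin]\label{lem:margin}
Let $\Gamma$ be the difference between the largest and second largest of
$x[1],\dots,x[k]$. For every $\delta\ge0$,
\[
\PR(\Gamma\le\delta)\le\delta\sqrt{2\ln k}+\delta^2/2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:kappa} and \eqref{eq:eps},
\[
\varepsilon^2=O\bigl(n^{t+r-1}+n^{t+2\max(1,q+r)-p-1}\bigr)=O(n^{-\Delta}).
\]
Fix training data for which the conclusions of Lemmas~\ref{lem:interp}
and~\ref{lem:sums} hold, and put $h_m=\frac{n+\kappa}{n\mu}\theta(y_m)-v_m$.
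The triangle inequality gives
\[
\|h_m\|\le\frac{2k}{n}\left[48\Bigl(\sqrt s+\frac{n+\kappa}{\sqrt D}\Bigr)
\sqrt{\frac{2n}{k}}+L^2\sqrt{\frac{sn}{k}}\right]\le3L^2\varepsilon .
\]
The prediction maximizes $(v_m+h_m)^\top x$ over $m$. Since
$v_m^\top x-x[m]$ does not depend on $m$, it also maximizes
$x[m]+h_m^\top x$.

The test point is independent of the training data, so
$h_m^\top x\sim\mathcal N(0,\|h_m\|^2)$. Hence
$\max_m|h_m^\top x|\le3L^3\varepsilon$, except with probability at most
$2ke^{-L^2/2}$. When this bound holds, the prediction is correct unless
$\Gamma\le6L^3\varepsilon$. By Lemma~\ref{lem:margin}, and because
$\Delta<1$,
\[
\PR(\Eerr)\le6L^3\varepsilon\sqrt{2\ln k}+18L^6\varepsilon^2+O(1/n)
=O(n^{-\Delta/2}L^4).\qedhere
\]
\end{proof}

\section{Standard results from elsewhere}\label{app:facts}

For standard normal variables we use $\PR(|Z|>u)\le2e^{-u^2/2}$ and
$\E\max_{j\le k}Z_j\le\sqrt{2\ln k}$. We also use the following two facts.

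\begin{fact}[Gaussian singular values; {\citealp[Corollary~5.35]{vershynin12}}]
\label{fact:sv}
Let $G$ be an $N\times b$ matrix of independent standard normals, with
$b\le N$, and let $u\ge0$. With probability at least $1-2e^{-u^2/2}$, every
singular value of $G$ is within $\sqrt b+u$ of $\sqrt N$. Taking $u=\sqrt b$
gives
\[
\|G^\top G/N-I\|\le8\sqrt{b/N}\qquad
\text{with probability at least }1-2e^{-b/2}.
\]
\end{fact}

\begin{fact}[Bernstein's inequality; {\citealp[Theorem~2.8.4]{vershynin18}}]
\label{fact:bernstein}
Let $\xi_1,\dots,\xi_n$ be independent, with $|\xi_i|\le1$ and
$\E\xi_i^2\le\sigma^2$. For $u>0$,
\[
\PR\Bigl(\Bigl|\sum_i(\xi_i-\E\xi_i)\Bigr|\ge u\Bigr)
\le2\exp\Bigl(-\frac{u^2}{2n\sigma^2+4u/3}\Bigr).
\]
\end{fact}

\section{Proofs of the lemmas used in Theorem~\ref{thm:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:interp}: The interpolator}

Put $W=UU^\top/D$. Apply Fact~\ref{fact:sv} to $F$ and to $U^\top$. Since
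$r>0$, with overwhelming probability
\[
\|F^\top F/n-I\|\le8\sqrt{s/n}\le\tfrac12,\qquad
\|W-I\|\le8\sqrt{n/D}\le\tfrac12 .
\]
The rest of the proof is deterministic. We have
$X\Lambda X^\top=\lambda_UD\,(W+FF^\top/\kappa)$. Let
$\alpha=(W+FF^\top/\kappa)^{-1}y$. By \eqref{eq:theta}, the favored and
unfavored parts of $\theta(y)$ satisfy
\begin{equation}\label{eq:parts}
\theta_F=F^\top\alpha/\kappa,\qquad\theta_U=U^\top\alpha/D,\qquad
y=W\alpha+F\theta_F .
\end{equation}
As $W+FF^\top/\kappa\succeq I/2$, we have $\|\alpha\|\le2\|y\|$. Using
$\|U\|^2\le3D/2$, $\|W\|\le3/2$ and $F^\top F\succeq nI/2$, we get
\[
\|\theta_U\|\le\frac{3\|y\|}{\sqrt D},\qquad
\|\theta_F\|\le\sqrt{\frac2n}\,\|F\theta_F\|
=\sqrt{\frac2n}\,\|y-W\alpha\|\le\frac{6\|y\|}{\sqrt n}.
\]
Now multiply the last equation of \eqref{eq:parts} by $F^\top$ and use
$F^\top\alpha=\kappa\theta_F$. This gives the identity
\begin{equation}\label{eq:key}
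(n+\kappa)\theta_F-F^\top y=(nI-F^\top F)\,\theta_F+F^\top(I-W)\,\alpha .
\end{equation}
The norm of the right side is at most
\[
8\sqrt{ns}\cdot\frac{6\|y\|}{\sqrt n}
+\sqrt{\frac{3n}{2}}\cdot8\sqrt{\frac nD}\cdot2\|y\|
\le\Bigl(48\sqrt s+\frac{20n}{\sqrt D}\Bigr)\|y\| .
\]
Adding $(n+\kappa)\|\theta_U\|\le3(n+\kappa)\|y\|/\sqrt D$ for the unfavored
coordinates proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:sums}: The class sums}

All entries of $F$ lie in $[-L,L]$, except with probability at most
$2nse^{-L^2/2}$. It therefore suffices to argue conditionally on this event,
and we do so throughout. The entries of $F$ are then still independent and
identically distributed, with a continuous law of mean zero. Let $g$ be a row
of $F$, let $\ell$ be its label, and define
\[
\mu=\frac1{k-1}\,\E\max_{j\le k}g[j].
\]
Since $\E\max(g[1],g[2])=\frac12\E\bigl|g[1]-g[2]\bigr|\to1/\sqrt\pi>\frac12$
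as $n\to\infty$, we have $\mu\ge1/(2k)$.

By symmetry, $\PR(\ell=m)=1/k$, and $\E[g[j]\,\ind\{\ell=j\}]=\mu(k-1)/k$ for
each $j\le k$. For such $j$, the $k-1$ numbers $\E[g[j]\,\ind\{\ell=m\}]$ with
$m\ne j$ are equal, so $\E g[j]=0$ forces each to be $-\mu/k$. For $j>k$, the
entry $g[j]$ is independent of $\ell$. Thus
$\E[g\,\ind\{\ell=m\}]=\mu v_m$, and summing over rows,
\[
\E\|y_m\|^2=n/k,\qquad\E F^\top y_m=n\mu v_m .
\]

Both $\|y_m\|^2$ and each coordinate of $F^\top y_m/L$ are sums of $n$
independent terms, one for each row. Each term has absolute value at most $1$
and vanishes unless its row has label $m$, so its second moment is at most
$1/k$. Apply Fact~\ref{fact:bernstein} with $u=L\sqrt{n/k}\le n/k$. Each of
these $k(s+1)$ sums is within $u$ of its mean, except with probability at most
$2e^{-L^2/4}$. By a union bound, with overwhelming probability
$\|y_m\|^2\le2n/k$ and $\|F^\top y_m-n\mu v_m\|\le\sqrt s\,Lu=L^2\sqrt{sn/k}$
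for all $m$.\qed

\subsection{Proof of Lemma~\ref{lem:margin}: The feature margin}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.
The maximum $M=\max_{j\le k}x[j]$ has density $k\phi\Phi^{k-1}$. We have
$\Gamma>\delta$ exactly when one of the $k$ coordinates exceeds all the others
by more than $\delta$. Writing the value of that coordinate as $z+\delta$, and
using $\phi(z+\delta)=\phi(z)e^{-\delta z-\delta^2/2}$,
\[
\PR(\Gamma>\delta)=k\int_{\R}\phi(z+\delta)\,\Phi(z)^{k-1}\,dz
=\E\,e^{-\delta M-\delta^2/2}\ge1-\delta\,\E M-\delta^2/2 .
\]
The lemma follows from $\E M\le\sqrt{2\ln k}$.\qed

\end{document}
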